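\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[top=1.8cm,bottom=1.8cm,left=2.8cm,right=2.8cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{How Far Can Fairness Be Weakened?\\ Ordinal Axioms for the $k$-SED Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-SED value of Choudhury, Borkotokey, Kumar and Sarangi is the only value for TU games that satisfies efficiency, the $k$-nullifying null player property and fairness. Fairness requires two players' payoffs to change by equal amounts when a game in which they are symmetric is added. We weaken this requirement for $n\ge 3$ players. If the two changes need only have the same sign, the characterization survives exactly when $k<n$. If they need only avoid opposite signs, it fails for every $k$. For $k<n$ we represent all the symmetric values that then appear, assuming neither linearity nor continuity. Each selects a solution of a convex program built from the $k$-SED payoffs, one monotone function and a price $\tau\in[0,\infty]$ on side payments. The continuous ones are classified completely. The largest deviation of such a value from the $k$-SED value is exactly $(n-1)\tau/n$, and on monotone games the $k$-SED value weakly Lorenz dominates every positively homogeneous one. For $k=1$ these are results about the Shapley value.
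\end{abstract}

\section{Introduction}\label{sec:1}
A value for cooperative games with transferable utilities (TU games) divides the worth of the grand coalition among $n$ players. The Shapley value \cite{shapley} does so according to marginal contributions, while the Equal Division rule disregards them. Van den Brink \cite{brink2007} traced this difference to the kind of player who is paid nothing. Choudhury, Borkotokey, Kumar and Sarangi \cite{source} connect the two rules through a threshold $k$ on coalition sizes; see also \cite{bork}. Their $k$-SED value is the Shapley value for $k=1$ and the Equal Division rule for $k=n$. They characterize it by efficiency, symmetry, linearity and a $k$-nullifying null player property \cite[Theorem 1]{source}. They then replace symmetry and linearity by the fairness axiom of \cite{brink2001} \cite[Theorem 4]{source}.

Fairness is a cardinal requirement. When a game changes in a way that treats two players alike, their payoffs must change by exactly the same amount. Two ordinal versions suggest themselves. The first, \emph{weak differential marginality}, asks that both players gain, both lose, or both stay where they are. Casajus and Yokote \cite{cy17} showed that this version, with efficiency and the null player property, still characterizes the Shapley value when $n\ge3$. The second asks only that one player not gain while the other loses. We call it \emph{comonotone fairness}.

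In this paper we show that the characterization of the $k$-SED value breaks down between these two versions, and we identify the values responsible. We work with $n\ge 3$ and the class of all games, and we keep efficiency and the $k$-nullifying null player property.

Our main result, Theorem~\ref{th:main}, concerns symmetric values that satisfy comonotone fairness, for $k<n$. Every such value selects a solution of a convex program which depends on the game only through its $k$-SED payoffs. The program has two parameters, a monotone function $\phi$ and a price $\tau$ on side payments, and they are tied together by an explicit inequality. Every pair of parameters obeying that inequality occurs. The continuous values are exactly those given by strictly increasing $\phi$. The largest deviation from the $k$-SED value is $(n-1)\tau/n$, and whether it is zero can be read off the multiples of a single game. Among the positively homogeneous values in this class, the $k$-SED value is the most egalitarian one on every monotone game.

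From this we deduce, without assuming symmetry, that weak differential marginality characterizes the $k$-SED value if and only if $k<n$ (Theorem~\ref{th:wdm}). We also find all linear values that satisfy comonotone fairness for $k<n$. Each is obtained by permanently excluding a set of fewer than $k$ players (Proposition~\ref{pr:linear}).

Section~\ref{sec:2} fixes the notation and the axioms. Section~\ref{sec:3} constructs the new values, and Section~\ref{sec:4} proves the characterizations. Section~\ref{sec:5} relates them to earlier work, and Section~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}
Fix $N=\{1,\dots,n\}$ with $n\ge3$, and fix $k\in\{1,\dots,n\}$. Coalitions $S,T$ have sizes $s,t$, and we omit braces around singletons. A game is a function $v:2^N\to\R$ with $v(\emptyset)=0$. It is \emph{monotone} if $v(S)\le v(T)$ whenever $S\subseteq T$. The vector space of all games is $G(N)$, and a value is a map $\Phi:G(N)\to\R^n$. For $S\neq\emptyset$, the game $e_S$ has worth $1$ at $S$ and $0$ elsewhere, and $u_S$ has worth $1$ at the supersets of $S$ and $0$ elsewhere. The dividends $\Delta_S(v)$ are defined by $v=\sum_S\Delta_S(v)u_S$.

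For distinct players $i,j$ put
\[
d_{ij}v(T)=v(T\cup i)-v(T\cup j),\qquad T\subseteq N\setminus\{i,j\}.
\]
The two players are \emph{symmetric} in $v$ if $d_{ij}v=0$. For $R\subseteq N$, let $G_R$ be the subspace of games in which any two members of $R$ are symmetric. We abbreviate $G_{\{i,j\}}$ to $G_{ij}$.

\begin{definition}[\cite{source}]
Let $\bar v(S)=v(S)$ if $s\ge k$ and $\bar v(S)=0$ if $s<k$. The \emph{$k$-SED value} is $L(v)=\Phi^{Sh}(\bar v)$, where $\Phi^{Sh}$ is the Shapley value. Player $i$ is a \emph{$k$-nullifying null player} in $v$ if $v(S\cup i)=\bar v(S)$ for all $S\subseteq N\setminus i$.
\end{definition}

Such a player is null in $\bar v$, so $L_i(v)=0$. The players outside $S$ are $k$-nullifying null in the multiples of $u_S$ when $s\ge k$, and in the multiples of $e_S$ when $s<k$. Subtracting the Shapley formulas for two players gives
\begin{equation}\label{eq:ell}
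L_i(v)-L_j(v)=\ell(d_{ij}v),\qquad\text{where}\quad
\ell(\delta)=\sum_{T:\,t\ge k-1}\frac{t!\,(n-2-t)!}{(n-1)!}\,\delta(T).
\end{equation}
If $k<n$, the set $T=N\setminus\{i,j\}$ has coefficient $1/(n-1)$. In that case $\ell$ takes every real value on the functions $\delta$ that depend only on $t$.

We use the following axioms for a value $\Phi$. Each is imposed for all games $v,w$ and all distinct players $i,j$.
\begin{enumerate}[\textbf{Axiom} 1.]
\item Efficiency (Eff): $\sum_{i\in N}\Phi_i(v)=v(N)$.
\item Symmetry (Sym): if $v\in G_{ij}$, then $\Phi_i(v)=\Phi_j(v)$.
\item $k$-nullifying null player property ($k$-NNPP): if $i$ is $k$-nullifying null in $v$, then $\Phi_i(v)=0$.
\item Linearity (Lin): $\Phi$ is a linear map.
\item Positive homogeneity (Hom): $\Phi(cv)=c\,\Phi(v)$ for all $c>0$.
\item Fairness (F): if $v-w\in G_{ij}$, then $\Phi_i(v)-\Phi_i(w)=\Phi_j(v)-\Phi_j(w)$.
\item Weak differential marginality (WDM): if $v-w\in G_{ij}$, then $\Phi_i(v)-\Phi_i(w)$ and $\Phi_j(v)-\Phi_j(w)$ are both positive, both negative or both zero.
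\item Comonotone fairness (CF): if $v-w\in G_{ij}$, then $\big(\Phi_i(v)-\Phi_i(w)\big)\big(\Phi_j(v)-\Phi_j(w)\big)\ge0$.
\end{enumerate}
The value $L$ satisfies all eight. Sym and Lin together imply F, F implies WDM, and WDM implies CF.

A \emph{chain} is a set of vectors any two of which are comparable coordinatewise. Under CF, the payoff vectors of the members of $R$ over a coset $v+G_R$ form a chain. If a linear form with positive coefficients takes every real value on a chain, then the chain is maximal. Indeed, two comparable vectors on which the form agrees are equal.

\begin{lemma}\label{le:anchor}
Let $i\ne j$, and let $\delta$ be a real function on the subsets of $N\setminus\{i,j\}$.
\begin{enumerate}[\rm(a)]
\item There is a game $w$ with $d_{ij}w=\delta$ in which $j$ is $k$-nullifying null.
\item If $\delta(T)$ depends only on $t$, and $\Phi$ satisfies Eff, Sym and $k$-NNPP, then $w$ can be chosen with $(\Phi_i(w),\Phi_j(w))=(\ell(\delta),0)$.
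\end{enumerate}
\end{lemma}
\begin{proof}
We specify $w$ on the subsets $S$ of $N\setminus j$ and extend it by $w(S\cup j)=\bar w(S)$. For (a), take $w(T)=0$ and $w(T\cup i)=\delta(T)$ for $T\subseteq N\setminus\{i,j\}$.

For (b), write $\delta(T)=\delta_t$. Take $w(S)=a_s$, where $a_0=0$, $a_{t+1}=\delta_t$ for $t<k$, and $a_{t+1}=a_t+\delta_t$ for $t\ge k$. Then $d_{ij}w=\delta$ and $w\in G_{N\setminus j}$. The three axioms force $\Phi(w)=L(w)$, and \eqref{eq:ell} applies.
\end{proof}

\section{The penalized $k$-SED values}\label{sec:3}
For a real number $x$ write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. For a payoff vector $x$ let
\[
\sigma(x)=\min\Big\{\sum_i x_i^+,\ \sum_i x_i^-\Big\}.
\]
This is the amount that players with negative payoffs hand over to players with positive payoffs.

\begin{definition}
A pair $(\phi,\tau)$ is \emph{admissible} if $\tau\in[0,\infty]$, the function $\phi:\R\to\R$ is nondecreasing, and
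\begin{equation}\label{eq:adm}
|x|-\tau\le|\phi(x)|\le|x|\qquad\text{for all }x\in\R.
\end{equation}
Put $\psi(x)=\int_0^x\phi$. We denote by $X^{\phi,\tau}(v)$ the set of solutions of
\begin{equation}\label{eq:prog}
\text{minimize}\quad\sum_{i\in N}\big(\psi(x_i)-L_i(v)x_i\big)+\tau\,\sigma(x)
\qquad\text{subject to}\quad\sum_{i\in N}x_i=v(N),
\end{equation}
with the convention $\infty\cdot0=0$. The \emph{penalized $k$-SED value} $\Phi^{\phi,\tau}(v)$ is the solution of least Euclidean norm.
\end{definition}

The set $X^{\phi,\tau}(v)$ is nonempty, compact and convex. For $\tau<\infty$ this holds because $\psi$ is convex and grows quadratically, and because $\sigma(x)=\sum_ix_i^--v(N)^-$ on the feasible set. For $\tau=\infty$ the objective is finite only on $v(N)$ times the unit simplex.

Up to a constant, the objective is $\sum_i(f(x_i)-L_i(v)x_i)$ for the following convex function $f$.
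\begin{itemize}
\item If $\tau<\infty$, then $f(x)=\psi(x)+\tau x^-$. By \eqref{eq:adm}, its one-sided derivatives satisfy
\begin{equation}\label{eq:der}
x-\tau\le f'_\pm(x)\le x.
\end{equation}
\item If $\tau=\infty$ and $v(N)\ge0$, then $f$ is $\psi$ restricted to $[0,\infty)$, and $f'_-(0)=-\infty$.
\item If $\tau=\infty$ and $v(N)<0$, then $f$ is $\psi$ restricted to $(-\infty,0]$, and $f'_+(0)=\infty$.
\end{itemize}
An efficient vector $x$ with coordinates in the domain of $f$ solves \eqref{eq:prog} if and only if
\begin{equation}\label{eq:foc}
f'_-(x_i)-f'_+(x_j)\le L_i(v)-L_j(v)\qquad\text{for all }i\ne j.
\end{equation}
Necessity follows by moving a small amount from $i$ to $j$. Conversely, \eqref{eq:foc} says that the intervals $[f'_-(x_i)-L_i(v),\,f'_+(x_i)-L_i(v)]$ have a common real point, which is a Lagrange multiplier.

\begin{proposition}\label{pr:exist}
Let $(\phi,\tau)$ be admissible, and let $x\in X^{\phi,\tau}(v)$.
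\begin{enumerate}[\rm(a)]
\item $|x_i-L_i(v)|\le\frac{n-1}{n}\tau$ for all $i$.
\item If $L_i(v)=0$, then $x_i=0$.
\item If $v(N)=0$ and $\max_iL_i(v)-\min_iL_i(v)<\tau$, then $x=0$.
\item $\Phi^{\phi,\tau}$ satisfies Eff, Sym, $k$-NNPP and CF. If $\phi$ is strictly increasing, then $X^{\phi,\tau}(v)$ is a singleton and $\Phi^{\phi,\tau}$ is continuous.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) We may assume $\tau<\infty$. By \eqref{eq:der} and \eqref{eq:foc}, any two of the numbers $x_i-L_i(v)$ differ by at most $\tau$. Their sum is zero, which gives the bound.

(b) Suppose $x_i>0$. Then $f'_-(x_i)\ge0$, and $f'_+(x_j)\le x_j$ for all $j$. The latter holds for $\tau=\infty$ too, since then $x\ge0$. So \eqref{eq:foc} gives $x_j\ge L_j(v)$ for all $j\neq i$, contradicting efficiency. The case $x_i<0$ follows on replacing $v$, $x$ and $\phi(\cdot)$ by $-v$, $-x$ and $-\phi(-\,\cdot)$.

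(c) A nonzero vector $y$ with sum zero has $\sigma(y)>0$ and
\[
\sum_iL_i(v)y_i\le\sigma(y)\big(\max_iL_i(v)-\min_iL_i(v)\big).
\]
As $\psi\ge0$, the objective is positive at $y$. It is zero at the origin.

(d) Eff is clear, and $k$-NNPP follows from (b). If $v\in G_{ij}$, the program and the norm are unchanged when coordinates $i$ and $j$ are exchanged. This gives Sym.

For CF, first let $\phi$ be strictly increasing, so that solutions are unique. Let $x$ and $y$ be the solutions for $v$ and $w$, where $v-w\in G_{ij}$, and suppose that $x_i>y_i$ and $x_j<y_j$. If $\tau=\infty$, then $v(N)$ and $w(N)$ are both positive or both negative, since otherwise $x$ and $y$ would be comparable. Hence the same $f$ serves for both games. By \eqref{eq:ell} and \eqref{eq:foc},
\[
f'_-(x_i)-f'_+(x_j)\le L_i(v)-L_j(v)=L_i(w)-L_j(w)\le f'_+(y_i)-f'_-(y_j).
\]
This contradicts the strict convexity of $f$.

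This argument did not use \eqref{eq:adm}. For general $\phi$ it therefore applies after $\varepsilon\|x\|^2$ is added to the objective. The perturbed solution has norm at most $\|\Phi^{\phi,\tau}(v)\|$, and its limit points as $\varepsilon\downarrow0$ solve \eqref{eq:prog}. So it converges to $\Phi^{\phi,\tau}(v)$, and CF passes to the limit.

Finally, continuity for strictly increasing $\phi$ follows from uniqueness and the maximum theorem. For $\tau<\infty$ the required local boundedness is given by (a).
\end{proof}

\begin{remark}\label{re:ex}
\begin{enumerate}[(a)]
\item If $\tau=0$, then $\phi(x)=x$ and $\Phi^{\phi,\tau}=L$.
\item For $\phi(x)=x$ and $0<\tau<\infty$, the value is the efficient vector minimizing $\|x-L(v)\|_2^2+\tau\|x\|_1$. It agrees with $L$ when no two $k$-SED payoffs have opposite signs.
\item For $\phi(x)=\beta x$ with $0<\beta\le1$, $\tau=\infty$ and $v(N)>0$, the value is the nonnegative efficient vector nearest to $L(v)/\beta$. For example, with $\beta=2/3$ the $k$-SED payoffs $(4,4,1)$ become $(9/2,9/2,0)$.
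\item For $\phi=0$, $\tau=\infty$ and $v(N)>0$, the players with the highest $k$-SED payoff share the whole of $v(N)$.
\end{enumerate}
\end{remark}

\section{Characterization}\label{sec:4}
We now show that the programs of Section~\ref{sec:3} account for every value with the four properties in Proposition~\ref{pr:exist}(d).

\begin{theorem}\label{th:main}
Let $n\ge3$ and $k<n$.
\begin{enumerate}[\rm(a)]
\item If $\Phi$ satisfies Eff, Sym, $k$-NNPP and CF, then there is an admissible pair $(\phi,\tau)$ such that $\Phi(v)\in X^{\phi,\tau}(v)$ for every game $v$. Conversely, for every admissible pair, some selection from $X^{\phi,\tau}$ satisfies these axioms.
\item A value is continuous and satisfies these axioms if and only if it equals $\Phi^{\phi,\tau}$ for an admissible pair with $\phi$ strictly increasing.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections. CF gives no information about a player whose partner's payoff does not move. We therefore show first that the total payoff of a group can be moved to any level by changes that treat its members alike. This lets us attach a maximal chain in the plane to each possible difference $d_{ij}v$. We then order payoff levels by means of these chains and recover $\phi$ and $\tau$ from the order.

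\subsection{The range of payoffs}
Let $\Phi$ satisfy Eff, $k$-NNPP and CF. Since $e_N\in G_N$, the vectors $\Phi(v+\theta e_N)$, $\theta\in\R$, form a chain with coordinate sums $v(N)+\theta$. Each coordinate is thus nondecreasing and $1$-Lipschitz in $\theta$. Put
\[
\kappa_i(v)=\lim_{\theta\to\infty}\Phi_i(v+\theta e_N).
\]
Call $i$ \emph{capped} in $v$ if $\kappa_i(v)<\infty$, and \emph{uncapped} otherwise. By Eff, every game has an uncapped player. Note also that the reflected value $v\mapsto-\Phi(-v)$ inherits each of Eff, Sym, $k$-NNPP and CF from $\Phi$.

\begin{lemma}\label{le:line}
Let $\Phi$ satisfy Eff, $k$-NNPP and CF.
\begin{enumerate}[\rm(a)]
\item If $v-w\in G_{ij}$ and $j$ is uncapped in $v$, then $\kappa_i(w)\le\kappa_i(v)$.
\item $\Phi(v+\theta e_N)\ge0\ge\Phi(v-\theta e_N)$ for all sufficiently large $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $\theta'$. For large $\theta$ we have $\Phi_j(v+\theta e_N)>\Phi_j(w+\theta'e_N)$. By CF, $\Phi_i(v+\theta e_N)\ge\Phi_i(w+\theta'e_N)$.

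(b) Let $j$ be uncapped in $v$, and let $i\ne j$. By Lemma~\ref{le:anchor}(a) there is a game $w\in v+G_{ij}$ with $\Phi_i(w)=0$. The argument for (a), with $\theta'=0$, gives the first inequality. The second is the first applied to the reflected value.
\end{proof}

Until the end of the proof of Theorem~\ref{th:main}, let $k<n$ and let $\Phi$ satisfy Eff, Sym, $k$-NNPP and CF. For $\emptyset\ne S\ne N$, call a game \emph{$S$-split} if it lies in $G_S\cap G_{N\setminus S}$. In such a game $\kappa_i$ is constant on each of the two classes $S$ and $N\setminus S$, and at least one class is uncapped.

\begin{lemma}\label{le:sum}
Let $S_1,\dots,S_m$ be distinct. For each $r$, let $g_r$ be an $S_r$-split game in which $S_r$ is uncapped. Then every $i\in\bigcap_rS_r$ is uncapped in $g=\sum_rg_r$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=1$ being trivial. Let $m\ge2$, and let $l$ be uncapped in $g$.

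Suppose first that $l$ lies in no $S_r$. Choose a player $l'$ who lies in some but not all $S_r$, and put $g'=\sum_{r:\,l'\in S_r}g_r$. Then $l'$ is uncapped in $g'$ by induction, and $g-g'\in G_{ll'}$. By Lemma~\ref{le:line}(a), $l'$ is uncapped in $g$.

We may therefore assume that $l\in S_r$ for some $r$, and that $l\ne i$. Then $g_r\in G_{il}$. Lemma~\ref{le:line}(a) and induction give $\kappa_i(g)\ge\kappa_i(g-g_r)=\infty$.
\end{proof}

For real $c$ and $M$ consider the $S$-split game
\[
g(S,c,M)=c\,e_S+M\sum_{l\notin S}e_{N\setminus l}.
\]
For $i\in S$ and $j\notin S$, its difference $d_{ij}$ is $c$ times the indicator of $S\setminus i$, plus $M$ times the indicator of $N\setminus\{i,j\}$.

\begin{lemma}\label{le:term}
For every $\emptyset\ne S\ne N$ and every $c$, there is an $M$ such that $S$ is uncapped in $g(S,c,M)$.
\end{lemma}
\begin{proof}
If $s=n-1$, then $M=-c$ gives the null game, in which all players are uncapped by Sym. Let $s\le n-2$, and suppose that $S$ is capped in $g(S,c,M)$ for all $M$.

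\emph{Step 1: the same holds for every coalition of size $s$.}
Let $g$ be a split game, let $i$ be capped in it, and let $j$ belong to the other class, which must be uncapped. Let $g^{ij}$ be $g$ with $i$ and $j$ interchanged. Since $g+g^{ij}\in G_{ij}$, Lemma~\ref{le:line}(a) shows that $i$ is capped in $-g^{ij}$.

Now let $S'$ arise from $S$ by exchanging a member for an outsider, and let $S''$ arise from $S'$ in the same way. Applying the observation once, we find that
\begin{equation}\label{eq:reflect}
N\setminus S'\text{ is capped in }-g(S',c,M).
\end{equation}
Applying it again, we find that $S''$ is capped in $g(S'',c,M)$. There are at least two outsiders, so every exchange is the result of two successive exchanges. This proves the claim. It follows that \eqref{eq:reflect} also holds for every $S'$ of size $s$.

\emph{Step 2: a family of split games.}
Fix $i\ne j$. If $s\ge2$, let $S_1,\dots,S_m$ be all the coalitions of size $s$ that contain $i$ but not $j$. Here $m=\binom{n-2}{s-1}\ge2$. Put $g_2=g(S_2,c,M)$, and $g_r=g(S_r,c,0)$ for $r\ne2$. If $s=1$, take $m=2$ and
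\[
S_1=\{i\},\quad g_1=g(\{i\},c,0),\qquad S_2=N\setminus j,\quad g_2=-g(\{j\},c,M).
\]
In both cases $g_r$ is $S_r$-split, with $S_r$ capped and $N\setminus S_r$ uncapped. Moreover $i\in S_r$ and $j\notin S_r$ for all $r$, and $S_r\not\subseteq S_1$ for $r\ge2$. The number $B=\kappa_i(g_1)$ is finite and does not depend on $M$.

\emph{Step 3: the bound $B$ survives addition.}
Write $g_J=\sum_{r\in J}g_r$. We show by induction on $|J|$ that $\kappa_i(g_J)\le B$ whenever $1\in J$. If $J\ne\{1\}$, choose $r\in J\setminus1$ and $l\in S_r\setminus S_1$. The set $J'=\{r'\in J:l\notin S_{r'}\}$ contains $1$ and is smaller than $J$. Lemma~\ref{le:sum}, applied to the complements $N\setminus S_{r'}$, shows that $l$ is uncapped in $g_{J'}$. Also $g_J-g_{J'}\in G_{il}$. Lemma~\ref{le:line}(a) gives $\kappa_i(g_J)\le\kappa_i(g_{J'})\le B$.

\emph{Step 4: the contradiction.}
Let $g=\sum_rg_r$. Player $j$ is uncapped in $g$ by Lemma~\ref{le:sum}, and $d_{ij}g(T)$ depends only on $t$. Take $w$ from Lemma~\ref{le:anchor}(b) with $\delta=d_{ij}g$. By Lemma~\ref{le:line}(a) and Step 3,
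\[
\ell(d_{ij}g)=\Phi_i(w)\le\kappa_i(w)\le\kappa_i(g)\le B.
\]
But $\ell(d_{ij}g)$ is a constant plus $M/(n-1)$, and $M$ is arbitrary.
\end{proof}

\begin{lemma}\label{le:range}
For every game $v$ and every nonempty $R\subseteq N$, the sum $\sum_{i\in R}\Phi_i$ takes all real values on $v+G_R$.
\end{lemma}
\begin{proof}
Fix $i\in R$. For each $l\notin R$ put
\[
g^l=\sum_{S:\,i\in S,\ l\notin S}g\big(S,\ d_{il}v(S\setminus i),\ M_{S,l}\big),
\]
where the $M_{S,l}$ are supplied by Lemma~\ref{le:term}. By Lemma~\ref{le:sum}, $i$ is uncapped in $g^l$. Put $M_l=\sum_SM_{S,l}$ and
\[
v'=v+\sum_{l\notin R}M_l\,e_{N\setminus l}\in v+G_R.
\]
Then $d_{il}v'=d_{il}g^l$ for all $l\notin R$. If some $l\notin R$ is uncapped in $v'$, then so is $i$, by Lemma~\ref{le:line}(a). Hence $R$ contains a player who is uncapped in $v'$.

The continuous function $\theta\mapsto\sum_{j\in R}\Phi_j(v'+\theta e_N)$ therefore tends to infinity. By Lemma~\ref{le:line}(b) it takes a nonpositive value, so it takes every value in $[0,\infty)$. The reflected value gives the negative numbers.
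\end{proof}

\subsection{The payoff chains}
Let $A$ be the space of real functions on the subsets of $\{3,\dots,n\}$. For a permutation $\pi$ of $N$, define $d_\pi v\in A$ by
\[
d_\pi v(T)=v(\pi(T\cup1))-v(\pi(T\cup2)).
\]
By \eqref{eq:ell}, $\ell(d_\pi v)=L_{\pi(1)}(v)-L_{\pi(2)}(v)$. For $\delta\in A$ let
\[
C_\pi(\delta)=\big\{(\Phi_{\pi(1)}(v),\Phi_{\pi(2)}(v)):d_\pi v=\delta\big\}.
\]
The games with $d_\pi v=\delta$ form a coset of $G_{\pi(1)\pi(2)}$. By CF and Lemma~\ref{le:range}, $C_\pi(\delta)$ is a chain on which the coordinate sum takes every real value.

\begin{lemma}\label{le:chains}
\begin{enumerate}[\rm(a)]
\item The chain $C(\delta)=C_\pi(\delta)$ does not depend on $\pi$.
\item For all $\delta,\delta'\in A$ and $\theta\in\R$, there are $x,y,z$ with $x+y+z=\theta$ such that $(x,y)\in C(\delta)$, $(y,z)\in C(\delta')$ and $(x,z)\in C(\delta+\delta')$.
\end{enumerate}
\end{lemma}
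\begin{proof}
Given $\delta,\delta'$, define a game $v$ by setting, for $T\subseteq\{4,\dots,n\}$,
\begin{align*}
v(T\cup1)&=(\delta+\delta')(T),& v(T\cup2)&=\delta'(T),\\
v(T\cup\{1,2\})&=(\delta+\delta')(T\cup3),& v(T\cup\{1,3\})&=\delta(T\cup3).
\end{align*}
All other worths are zero. Consider the permutations that fix $4,\dots,n$ and send $(1,2,3)$ to $(1,2,3)$, $(2,3,1)$ and $(1,3,2)$. For these, $d_\pi v$ equals $\delta$, $\delta'$ and $\delta+\delta'$ respectively, and the same is true throughout $v+G_{\{1,2,3\}}$. So (b) follows from (a) and Lemma~\ref{le:range}.

For (a), take $\delta'=0$ or $\delta'=-\delta$ above and relabel the players. This shows that, for distinct $i,j,l$, we can prescribe $d_{ij}v$ while making $l$ symmetric with $j$, or alternatively with $i$.

Let $(i,j,l)=(\pi(1),\pi(2),\pi(a))$ with $a\ge3$, and let $\pi'=\pi\circ(2\ a)$. Choose $v\in G_{jl}$ with $d_\pi v=\delta$. Every $w\in v+G_{\{i,j,l\}}$ lies in $G_{jl}$. Hence $d_{\pi'}w=d_\pi w=\delta$ and $\Phi_j(w)=\Phi_l(w)$. The pairs $(\Phi_i(w),\Phi_j(w))$ thus form a chain contained in both $C_\pi(\delta)$ and $C_{\pi'}(\delta)$. By Lemma~\ref{le:range}, the form $x+2y$ takes every real value on this chain, so the chain is maximal. Therefore $C_\pi(\delta)=C_{\pi'}(\delta)$.

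The same argument applies to $\pi'=\pi\circ(1\ a)$. Since $n\ge3$, these transpositions generate all permutations.
\end{proof}

By Lemma~\ref{le:chains}(a), $C(\delta)$ is unchanged when $\delta$ is composed with a permutation of $\{3,\dots,n\}$. Also, $(x,y)\in C(\delta)$ if and only if $(y,x)\in C(-\delta)$. Together with Lemma~\ref{le:anchor}(b), this gives
\begin{equation}\label{eq:anchors}
(\ell(\delta),0)\in C(\delta)\quad\text{and}\quad(0,-\ell(\delta))\in C(\delta)
\qquad\text{if $\delta(T)$ depends only on $t$.}
\end{equation}

Write $x\succ_\delta y$ if some $(x',y')\in C(\delta)$ has $x'<x$ and $y'>y$. In words, the payoffs $(x,y)$ would overpay the first player relative to the second. The relation persists when $x$ is raised or $y$ is lowered. It is also open, that is, it persists under all small changes of $x$ and $y$. Moreover,
\begin{equation}\label{eq:fail}
x\succ_\delta y\text{ fails}\iff\text{some }(x',y')\in C(\delta)\text{ has }x'\ge x\text{ and }y'\le y.
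\end{equation}
Indeed, the point of $C(\delta)$ with coordinate sum $x+y$ is of one of these two kinds, and a chain cannot contain points of both kinds.

\begin{lemma}\label{le:order}
\begin{enumerate}[\rm(a)]
\item If $x\succ_\delta y$ and $y\succ_{\delta'}z$, then $x\succ_{\delta+\delta'}z$.
\item If $y'\succ_{-\delta}x'$ fails, then $x\succ_\delta y$ for all $x>x'$ and $y<y'$.
\item If $\ell(\delta)<0$ and $x>y$, then $x\succ_\delta y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $(x',y',z')$ from Lemma~\ref{le:chains}(b) with sum $x+y+z$. By \eqref{eq:fail}, $x'\ge x$ would imply $y'>y$ and then $z'>z$. Likewise, $z'\le z$ would imply $y'<y$ and then $x'<x$. Both contradict the equality of the sums. So $x'<x$ and $z'>z$.

(b) By \eqref{eq:fail} applied to $-\delta$, some $(x'',y'')\in C(\delta)$ has $x''\le x'<x$ and $y''\ge y'>y$.

(c) Choose $z\in(y,x)$. By (b) it suffices to show that $z\succ_{-\delta}z$ fails. Suppose it holds. Then it also holds with $-\delta$ replaced by any permuted copy. Let $\gamma$ be a positive integer multiple of the sum of all these copies. By (a), $z\succ_\gamma z$. The function $\gamma$ depends only on sizes, and $\ell(\gamma)\ge|z|$ if the multiple is large. One of the two points of $C(\gamma)$ given by \eqref{eq:anchors} then has first coordinate at least $z$ and second coordinate at most $z$. This contradicts \eqref{eq:fail}.
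\end{proof}

\subsection{The convex program}
Define
\[
H(x,y)=\sup\{\ell(\delta):x\succ_\delta y\}\in[-\infty,\infty],\qquad p(x)=H(x,0),\qquad q(x)=-H(0,x).
\]
The functions $p$ and $q$ are nondecreasing.

\begin{lemma}\label{le:H}
\begin{enumerate}[\rm(a)]
\item $H(\Phi_i(v),\Phi_j(v))\le L_i(v)-L_j(v)$ for all $v$ and all $i\ne j$.
\item $p(x)\le x\le q(x)$ for all $x$. Moreover, $p(x)\ge0$ for $x>0$, and $q(x)\le0$ for $x<0$.
\item If $p(x)$ is finite and $y'>y$, then $H(x,y)\ge p(x)-p(y')$.
\item If $q(y)$ is finite and $x'<x$, then $H(x,y)\ge q(x')-q(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:cut}
\ell(\delta)<H(x,y)\quad\Longrightarrow\quad x\succ_\delta y.
\end{equation}
Choose $\delta'$ with $\ell(\delta')>\ell(\delta)$ and $x\succ_{\delta'}y$. By openness, $x'\succ_{\delta'}y$ for some $x'<x$. Lemma~\ref{le:order}(c) gives $x\succ_{\delta-\delta'}x'$, and Lemma~\ref{le:order}(a) gives $x\succ_\delta y$.

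By \eqref{eq:fail} and \eqref{eq:cut}, $H(x,y)\le\ell(\delta)$ whenever $(x,y)\in C(\delta)$. This proves (a). Together with \eqref{eq:anchors} it proves $p(x)\le x\le q(x)$. Lemma~\ref{le:order}(c) gives $H(x,y)\ge0$ for $x>y$, which completes (b).

For (c), take any $\delta,\delta'$ with $\ell(\delta)<p(x)$ and $\ell(\delta')>p(y')$. By \eqref{eq:cut} and openness, $x\succ_\delta z$ for some $z>0$. Since $y'\succ_{\delta'}0$ fails, Lemma~\ref{le:order}(b) gives $z\succ_{-\delta'}y$. Hence $x\succ_{\delta-\delta'}y$, and so $H(x,y)\ge\ell(\delta)-\ell(\delta')$. Now take the supremum over $\delta$ and $\delta'$.

For (d), take $\ell(\delta)<-q(y)$ and $\ell(\delta')>-q(x')$. Then $z\succ_\delta y$ for some $z<0$. Since $0\succ_{\delta'}x'$ fails, $x\succ_{-\delta'}z$. Again $H(x,y)\ge\ell(\delta)-\ell(\delta')$, and we take the supremum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
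The converse in (a) and the ``if'' part of (b) are Proposition~\ref{pr:exist}(d). For the rest, put $\tau=q(0)=-p(0)\in[0,\infty]$. We write $p(y+)$ and $q(x-)$ for one-sided limits.

\emph{Case $\tau<\infty$.} Lemma~\ref{le:H}(d) with $y=0$ gives $p(x)\ge q(x')-\tau\ge x'-\tau$ for all $x'<x$. Hence
\[
x-\tau\le p(x)\le x\qquad\text{for all }x.
\]
Put $\phi(x)=p(x)$ for $x>0$, and $\phi(x)=p(x)+\tau$ for $x\le0$. Then $\phi$ is nonnegative on the positive numbers and nonpositive elsewhere. It follows that $\phi$ is nondecreasing and satisfies \eqref{eq:adm}. The associated function is $f(x)=\int_0^xp$. For $x=\Phi(v)$, Lemma~\ref{le:H}(c) and (a) give
\[
f'_-(x_i)-f'_+(x_j)\le p(x_i)-p(x_j+)\le H(x_i,x_j)\le L_i(v)-L_j(v).
\]
This is \eqref{eq:foc}.

\emph{Case $\tau=\infty$.} Put $\phi=p$ on $(0,\infty)$, $\phi=q$ on $(-\infty,0)$, and $\phi(0)=0$. The pair $(\phi,\infty)$ is admissible by Lemma~\ref{le:H}(b). Let $x=\Phi(v)$. As $H(0,0)=-\infty$, no $\delta$ satisfies $0\succ_\delta0$. Thus we cannot have $x_i<0<x_j$, and so $\sigma(x)=0$.

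If $v(N)\ge0$, then $x\ge0$. Condition \eqref{eq:foc} is trivial when $x_i=0$, and it follows as in the first case when $x_i>0$. If $v(N)<0$, then $x\le0$. The condition is trivial when $x_j=0$. When $x_j<0$, Lemma~\ref{le:H}(d) and (a) give
\[
f'_-(x_i)-f'_+(x_j)\le q(x_i-)-q(x_j)\le H(x_i,x_j)\le L_i(v)-L_j(v).
\]
This completes the proof of (a).

For (b), let $\Phi$ be continuous, and suppose that $\phi$ is constant on an open interval $I$. We may assume $0\notin I$. Take $z\in I$ and $v=nz\,e_N+\varepsilon e_{N\setminus1}$. For $\varepsilon=0$ every player receives $z$. For small $\varepsilon>0$ all payoffs therefore lie in $I$, where $f$ is affine. Then \eqref{eq:foc} forces all $L_i(v)$ to be equal, whereas $L_2(v)-L_1(v)=\varepsilon/(n-1)$. Hence $\phi$ is strictly increasing. The solution of \eqref{eq:prog} is then unique, and $\Phi=\Phi^{\phi,\tau}$.
\end{proof}

\subsubsection*{Logical independence of the axioms in Theorem~\ref{th:main}}
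Each value below violates the named axiom and satisfies the other three.

\smallskip\noindent\textbf{Eff.} Take $2L$.

\smallskip\noindent\textbf{$k$-NNPP.} Take the Equal Division rule, which pays player $1$ in $u_{N\setminus1}$.

\smallskip\noindent\textbf{Sym.} Give all of $v(N)$ to the lowest-numbered player who maximizes $v(N)L_i(v)$. On a coset of $G_{ij}$, and for a given sign of $v(N)$, at most one of $i$ and $j$ ever has a nonzero payoff. So CF holds.

\smallskip\noindent\textbf{CF.} Divide $v(N)$ equally among the players with $L_i(v)\ne0$, and pay zero to the others. Adding a small positive multiple of $e_N$ to $u_{N\setminus1}$ helps player $1$ and harms everyone else.

\subsection{Deviation and inequality}
The parameter $\tau$ measures exactly how far the characterization of $L$ fails.

\begin{corollary}\label{co:error}
Let $n\ge3$ and $k<n$. Let $\Phi$ satisfy Eff, Sym, $k$-NNPP and CF, and let $(\phi,\tau)$ be as in Theorem~\ref{th:main}(a). Then
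\[
\sup_{v\in G(N)}\ \max_{i\in N}\ |\Phi_i(v)-L_i(v)|=\frac{n-1}{n}\,\tau.
\]
Moreover, for any fixed $S$ with $k\le s<n$, we have $\Phi=L$ if and only if $\Phi(c\,e_S)\ne0$ for all $c>0$.
\end{corollary}
\begin{proof}
The upper bound is Proposition~\ref{pr:exist}(a). For the lower bound, let $v=c\,e_{N\setminus1}$ with $0<c<(n-1)\tau$. Then $\Phi(v)=0$ by Proposition~\ref{pr:exist}(c), while $L_1(v)=-c/n$.

If $\tau>0$, Proposition~\ref{pr:exist}(c) also gives $\Phi(c\,e_S)=0$ for small $c$. If $\tau=0$, then $\Phi=L$, and $L(c\,e_S)\ne0$ by \eqref{eq:ell}.
\end{proof}

Weakening fairness might be expected to make room for more egalitarian values. For values that do not depend on the unit of account, the opposite is true on monotone games.

\begin{corollary}\label{co:lorenz}
Let $n\ge3$ and $k<n$, and let $\Phi$ satisfy Eff, Sym, $k$-NNPP, CF and Hom. Then either $\Phi=L$, or $\Phi$ is a selection from $X^{\phi,\infty}$ with $\phi(x)=\beta_+x^+-\beta_-x^-$ for some $\beta_+,\beta_-\in[0,1]$.

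In either case, $L(v)$ weakly Lorenz dominates $\Phi(v)$ in every monotone game $v$. That is, for every $r$, the $r$ smallest coordinates of $\Phi(v)$ sum to no more than the $r$ smallest coordinates of $L(v)$.
\end{corollary}
\begin{proof}
Hom gives $C(c\delta)=c\,C(\delta)$, and hence $H(cx,cy)=c\,H(x,y)$, for $c>0$. So the pair constructed in the proof of Theorem~\ref{th:main} has $\tau\in\{0,\infty\}$, and $\phi$ is linear on each half-line. With \eqref{eq:adm}, this proves the first assertion.

For the second, we may assume $\tau=\infty$. Let $v$ be monotone and let $x=\Phi(v)$. Then $x\ge0$. Also $L(v)\ge0$, because $\bar v$ is monotone. Condition \eqref{eq:foc} reads
\[
\beta_+(x_i-x_j)\le L_i(v)-L_j(v)\qquad\text{whenever }x_i>0.
\]
In particular, $x_i>x_j$ implies $L_i(v)\ge L_j(v)$. We can therefore number the players so that both vectors are nondecreasing. If $x_i>L_i(v)$ and $j>i$, then
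\[
L_j(v)-L_i(v)\le\beta_+(x_j-x_i)\le x_j-x_i,
\]
so $x_j>L_j(v)$. Thus the numbers $x_i-L_i(v)$ are first nonpositive and then positive. Their total is zero, so all their partial sums are nonpositive.
\end{proof}

\subsection{Weak differential marginality}
We next exclude the case in which exactly one of the two payoffs stays fixed. Symmetry need then no longer be assumed.

\begin{theorem}\label{th:wdm}
Let $n\ge3$. The $k$-SED value is the only value that satisfies Eff, $k$-NNPP and WDM if and only if $k<n$. For $k=n$, uniqueness fails even among continuous values that satisfy Sym.
\end{theorem}
\begin{proof}
Let $k<n$, and let $\Phi$ satisfy the three axioms. By $k$-NNPP, $\Phi$ vanishes at the null game, and $\Phi_j(c\,u_{N\setminus j})=0$ for all $j$ and $c$.

We first derive Sym. Let $i,j,l$ be distinct, and let $c\in\R$. By Lemma~\ref{le:line}(b), which does not use Sym, and by continuity in $\theta$, there is a $\theta$ such that
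\[
v=c\,u_{N\setminus j}+c\,u_{N\setminus l}+\theta e_N
\]
has $\Phi_j(v)=0$. As $v\in G_{jl}$, applying WDM to $v$ and the null game gives $\Phi_l(v)=0$. As $v-c\,u_{N\setminus j}\in G_{ij}$, WDM gives $\Phi_i(v)=\Phi_i(c\,u_{N\setminus j})$. In the same way, $\Phi_i(v)=\Phi_i(c\,u_{N\setminus l})$.

Hence $a_i=\Phi_i(c\,u_{N\setminus j})$ does not depend on $j\ne i$. By Eff, $\sum_{i\ne j}a_i=c$ for every $j$, so every $a_i$ equals $c/(n-1)$. Now let $w\in G_{ij}$, let $l$ be a third player, and take $c=(n-1)\Phi_i(w)$. Player $i$ has the same payoff in $w$ and in $c\,u_{N\setminus l}$. By WDM, so does $j$. Thus $\Phi_j(w)=\Phi_i(w)$, which is Sym.

Suppose that $\Phi(c\,e_{N\setminus1})=0$ for some $c>0$. Player $1$ also receives zero in $c\,u_{N\setminus1}=c\,e_{N\setminus1}+c\,e_N$. By WDM, all players then receive zero in that game, contradicting Eff. So $\Phi=L$ by Corollary~\ref{co:error}.

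For $k=n$, consider
\[
\Phi_i(v)=v(N)\,\frac{\exp\Phi^{Sh}_i(v)}{\sum_{j\in N}\exp\Phi^{Sh}_j(v)}.
\]
This value is continuous and satisfies Eff and Sym. A game with an $n$-nullifying null player has $v(N)=0$, so $n$-NNPP holds. On each coset of $G_{ij}$, $\Phi_i$ is a fixed positive multiple of $\Phi_j$, so WDM holds. The value differs from the Equal Division rule at $u_{\{1\}}$.
\end{proof}

The last example also shows that Theorem~\ref{th:main}(b) does not extend to $k=n$. For that threshold, every $\Phi^{\phi,\tau}$ is the Equal Division rule.

\subsection{Linear values without symmetry}
If Lin is kept and Sym is replaced by CF, further values appear precisely when $k\ge2$. For $D\subseteq N$ with $|D|<k$ put
\[
\Phi^D_i(v)=0\quad(i\in D),\qquad\qquad
\Phi^D_i(v)=\sum_{S\ni i,\ s\ge k}\frac{\Delta_S(\bar v)}{|S\setminus D|}\quad(i\notin D).
\]
Since $\Delta_S(\bar v)=0$ for $s<k$, we have $\Phi^\emptyset=L$.

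\begin{proposition}\label{pr:linear}
Let $n\ge3$ and $k<n$. A value satisfies Eff, Lin, $k$-NNPP and CF if and only if it equals $\Phi^D$ for some $D$ with $|D|<k$.
\end{proposition}
\begin{proof}
The value $\Phi^D$ is linear and efficient. It pays nothing to null players of $\bar v$, and it pays symmetric players outside $D$ equally. So it satisfies the four axioms.

Conversely, let $\Phi$ satisfy them, and let $D$ be the set of players $i$ for whom $\Phi_i$ is identically zero. If $|D|\ge k$, nobody is paid in $u_D$, contradicting Eff. So $|D|<k$.

Let $i,j\notin D$ be distinct. By Lemma~\ref{le:anchor}(a) and Lin, neither $\Phi_i$ nor $\Phi_j$ vanishes identically on $G_{ij}$. By CF their product is nonnegative there, so they are positive multiples of one another on $G_{ij}$. It follows that the numbers $\omega_i=\Phi_i(u_N)$, $i\notin D$, are positive and sum to $1$, and that $\omega_j\Phi_i=\omega_i\Phi_j$ on $G_{ij}$. Eff and $k$-NNPP now give $\Phi_i(u_{N\setminus j})=\omega_i/(1-\omega_j)$. Applying the proportionality to $u_{N\setminus i}+u_{N\setminus j}\in G_{ij}$ yields $\omega_i=\omega_j$.

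Thus symmetric players outside $D$ are paid equally. With Eff and $k$-NNPP, this shows that $\Phi$ and $\Phi^D$ agree on the games $e_S$ with $s<k$ and $u_S$ with $s\ge k$. These games form a basis of $G(N)$.
\end{proof}

\section{Comparison with existing results}\label{sec:5}
The value $L$, the axiom $k$-NNPP and the basis used in Proposition~\ref{pr:linear} are due to \cite{source}. Theorems 4 and 5 of that paper use fairness and differential marginality, which are equivalent \cite{casajus11}. Theorem~\ref{th:wdm} strengthens both for $n\ge3$ and $k<n$, and it shows that the same strengthening is impossible for $k=n$.

The closest earlier result is that of Casajus and Yokote \cite{cy17}, which is the case $k=1$ of Theorem~\ref{th:wdm}. Under WDM, a player whose payoff is held at zero fixes the payoff of any partner who is symmetric with her in the added game. Under CF she imposes no such restriction, and this is what leaves room for the penalized values. To our knowledge, Theorem~\ref{th:main} and its corollaries are new for the Shapley value as well. Related sign conditions on the payoffs within a single game appear in \cite{casajus19}. The ordinal axioms of \cite{young85,cy19,yokote17} lead to linear values, whereas CF leads to an infinite-dimensional family of nonlinear ones.

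Theorem~\ref{th:main} resembles Young's description of continuous, symmetric and consistent rationing rules by separable convex programs \cite{young87}. The relation $\succ_\delta$ is modelled on the priority comparisons used in that literature \cite{young94}. There the population varies, and each agent comes with a numerical claim. Here the player set is fixed and no claims are given. That the $k$-SED payoffs play the role of claims is part of the conclusion, and so is the bound \eqref{eq:adm}. The induction in Lemma~\ref{le:sum} follows the pattern of those in \cite{young85,brink2001}. The transformations in Remark~\ref{re:ex}(b) and (c) are known in statistics and machine learning, as a constrained form of the lasso \cite{tibshirani} and as the sparsemax map \cite{martins}.

\section{Conclusion}\label{sec:6}
For $n\ge3$ and $k<n$, the equality in the fairness axiom can be replaced by an agreement of signs without losing the $k$-SED value. It cannot be replaced by the mere absence of opposite signs. Among symmetric values, the resulting freedom consists of one monotone function, one price on side payments and, for discontinuous values, a choice among tied solutions. We have not determined which of those choices respect the axioms, beyond the choice of least norm. Nor have we classified the nonlinear values without symmetry, or the values for $k=n$.

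\end{document}
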